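# The Value of the Exact Degree Distribution in Link Prediction with Independent Links

Claude

*Autonomous unpublished manuscript*

A link prediction method can be guided by the degree distribution of the network it is trying to predict. We ask how much can be gained by knowing that distribution exactly. We consider networks on $N$ nodes whose links appear independently with arbitrary probabilities, with $m$ links expected. For every prediction rule, using the exact future degree distribution in place of that of an independent sample adds at most $O(\min\{m^{2/3},N^{5/4}\}\log^4N)$ correct links in expectation. Both exponents are optimal. When no link probability exceeds $1/2$ and $m\ge1$, we determine the largest possible gain for each individual model, up to a factor $O(\log^3N)$, by a formula that involves only the expected degrees. In contrast, the joint degree distribution of adjacent nodes can be worth a constant fraction of all links.

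*Keywords:* link prediction; degree distribution; random graphs; value of information

## 1. Introduction

Most link prediction methods give each node pair a score and report the pairs that score highest (Liben-Nowell and Kleinberg 2007). Such methods make no direct use of the overall shape of the network. Lee et al. (2015) proposed to maximize the total score subject to an estimated degree distribution. Their constraint is anonymous: it fixes a list of degree bounds but does not say which node receives which bound.

In §5.6.1 of their study, they replaced the estimate by the true degree histogram of the future network. Accuracy improved, particularly on the email and friendship networks. This experiment raises a question that, to our knowledge, has not been studied. How many correct predictions is the true histogram worth?

The answer is not evident. A histogram is a short message, but the predictor may know a great deal about each node. It may recognize a hub by its degree, and it may use every fluctuation and parity relation among the counts.

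In this study, we answer the question, up to logarithmic factors, for networks with independent links. The *value* of the histogram is the largest expected number of correct links that any rule gains by using it in place of the histogram of an independent copy of the network. Let $m_j$ be the total expected degree of the nodes whose expected degree lies in $[j^2,(j+1)^2)$. If all link probabilities are at most $1/2$ and at least one link is expected, the value is
$$\sum_{j\ge0}\sqrt{m_j}$$
up to a factor $O(\log^3N)$, however the network is wired. For arbitrary link probabilities, the worst-case value has order $m^{2/3}$ in terms of links and $N^{5/4}$ in terms of nodes, again up to logarithmic factors.

The rest of the paper proceeds as follows. Related work is reviewed in §2. The model and the main theorems are given in §3, and the proofs in §4. In §5, we treat worst-case networks, power law networks, and the joint degree distribution. We conclude in §6.

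## 2. Background

Three lines of earlier work bear on the problem.

*Entropy Bounds.* The advantage obtainable from side information can be bounded through mutual information, as in Russo and Zou (2016). A degree histogram is a partition of twice the number of links, so for $m\ge1$ its entropy is $O(\sqrt m)$ (Hardy and Ramanujan 1918). With inequality (5) below, this bounds the value by $O(m^{3/4})$, and hence by $O(N^{3/2})$. These are the best general bounds we know how to extract from earlier work. We show that neither exponent is the true one.

*Histograms of Independent Observations.* The information in an unordered list of noisy observations is studied under the name of the noisy permutation channel (Makur 2020, Tang and Polyanskiy 2023). The closest results to ours are those of Han and Niles-Weed (2024), developed further by Liang and Han (2025). They include bounds on the effect of changing one observation's distribution. In these works the observations are independent before they are shuffled. Our Lemma 2 is a statement of this kind, and its counting of mixture types follows an idea found in Makur (2020) and Anari et al. (2021).

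Degrees, however, are dependent. Every component imposes a parity constraint, and every bipartite component imposes a linear equation. Approximations by independent binomials are available for homogeneous random graphs (McKay and Wormald 1997), but we need to handle every matrix of link probabilities. Our main new step, Lemma 3, does this.

*Limits of Prediction and Disclosure.* Hibshman and Weninger (2023) studied limits on link prediction that arise from symmetries of the observed graph. Karwa and Slavković (2016) studied the release of degree information with added noise. We consider an exact histogram of the unobserved graph.

## 3. An Oracle Approach

Let $V$ be a set of $N\ge2$ nodes. Each pair $e$ of nodes is a link of the future network $G$ independently with probability $p_e$, and $X_e$ is its indicator. Put
$$m=\sum_ep_e,\qquad \nu_e=p_e(1-p_e).$$
The degree $D_v$ of node $v$ has mean $\mu_v$ and variance $\sigma_v^2=\sum_{e\ni v}\nu_e$. For $U\subseteq V$, the *histogram* $H_U$ is the multiset $\{D_v:v\in U\}$, and $H=H_V$. Block models and latent space models (Hoff et al. 2002) have this form once their latent variables are fixed.

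A *rule* $\rho$ maps a histogram to a set of node pairs. It may depend on $p$ and on any fixed scores, and its running time is unrestricted. The program of Lee et al. (2015), run with a given score matrix, is one such rule. Let $H'$ be the histogram of an independent copy of $G$, such as an earlier period generated with the same probabilities.

**Problem 1 (Value of the Degree Distribution).** Determine
$$\operatorname{Val}(p)=\max_\rho\big\{\mathbb E|\rho(H)\cap G|-\mathbb E|\rho(H')\cap G|\big\}.$$

Let $q_e=\Pr(X_e=1\mid H)$. The difference above equals $\mathbb E\sum_{e\in\rho(H)}(q_e-p_e)$, so
$$\operatorname{Val}(p)=\sum_e\mathbb E(q_e-p_e)^+=\frac12\sum_e\mathbb E|q_e-p_e|.\tag{1}$$
In particular, no rule that sees $H$ and predicts $k$ pairs beats the $k$ most probable pairs by more than $\operatorname{Val}(p)$ correct links in expectation.

We group together nodes whose degrees are hard to tell apart. The *scale* $s_v$ is the least power of two that is at least $\max\{1,\sigma_v\}$. A *cell* is a class of nodes with the same values of $s_v$ and $\lfloor\mu_v/s_v\rfloor$. A cell $\kappa$ has scale $s_\kappa$ and *weight* $w_\kappa=\sum_{v\in\kappa}\sigma_v^2$. For $j\ge0$, the $j$th *band* is $V_j=\{v:j^2\le\mu_v<(j+1)^2\}$, and $m_j=\sum_{v\in V_j}\mu_v$. Define
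$$\Phi=\sum_\kappa\sqrt{w_\kappa},\qquad\Psi=\sum_{j\ge0}\sqrt{m_j}.$$
Throughout, $C$ and $c$ are positive absolute constants that may change from line to line.

**Theorem 1.** *For independent links with arbitrary probabilities, $\operatorname{Val}(p)\le C\,\Phi\log^3N$.*

**Theorem 2.** *If, in addition, $p_e\le1/2$ for all $e$ and $m\ge1$, then*
$$c\,\Psi\le\operatorname{Val}(p)\le C\,\Psi\log^3N.$$

Under the assumptions of Theorem 2, the total degree of band $j$ has standard deviation of order $\sqrt{m_j}$. Thus the histogram is worth about one standard deviation per band, although it reports $2j+1$ separate counts over the range of band $j$.

## 4. Proof Methodology

We first bound the information in a histogram of independent counts (§4.2). We then find enough independence among the degrees to apply that bound (§4.3). Theorems 1 and 2 are proved in §4.4 and §4.5.

### 4.1. Preliminaries

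Write $L=\log N$, $\operatorname{Ent}$ for entropy, and $I$ for mutual information, all with natural logarithms. By Jensen's inequality, $\mathbb E(q_e-p_e)^+\le\nu_e$, so $\operatorname{Val}(p)\le\sum_e\nu_e\le N\Phi$. In proving Theorem 1 we may therefore assume that $N$ exceeds a large constant.

We use the Chernoff, Bernstein, and Efron–Stein inequalities (Boucheron et al. 2013). Chernoff bounds also apply to sums of independent hypergeometric counts (Hoeffding 1963). An event holds *with overwhelming probability* if it fails with probability at most $e^{-cL^2}$. We also need an inequality of Finner (1992). If $h_1,\dots,h_r\ge0$ are functions of independent variables, and each variable enters at most two of them, then
$$\mathbb E\prod_ih_i\le\prod_i(\mathbb Eh_i^2)^{1/2}.\tag{2}$$

A node is *wide* if $s_v\ge L$. In that case $\sigma_v>s_v/2$. The *window* $J_v$ is the set of integers within $10s_vL$ of $\mu_v$. Bernstein's inequality gives $\Pr(D_v\notin J_v)\le2N^{-11}$. The windows of a cell $\kappa$ together contain $O(s_\kappa L)$ integers. There are at most $4^N$ possible histograms of subsets of $V$.

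**Lemma 1.** *Let $M$ be a random multiset of at most $N$ elements from a fixed set of size at most $N^2$. Let $R$ be a fixed subset, and let $t$ be the expected number of elements of $M$ outside $R$. Then $\operatorname{Ent}(M)\le CL(|R|+t+1)$.*

**Proof.** Record the multiplicity of each element of $R$, the number of remaining elements, and a list of them. Each entry takes $O(L)$ bits. □

### 4.2. Histograms of Independent Counts

The next lemma will be applied under a conditional distribution. The scales, cells, and windows remain those defined from $p$.

**Lemma 2.** *Let $A$ be a set of wide nodes that meets at most $K\ge1$ cells, and suppose that $\Pr(D_v\notin J_v)\le N^{-5}$ for $v\in A$. Suppose that, given a discrete variable $Z$, each $D_v$ with $v\in A$ is an integer $a_v$ plus a sum of $n_v$ fair coins, all coins being independent. Here $a_v$ and $n_v$ are functions of $Z$. Call $v$ poor if $n_v<10^{-4}s_v^2$, and let $t$ be the expected number of poor nodes. Then*
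$$I(Z;H_A)\le CL(KL^2+t).$$

**Proof.** For a node of scale $s$, put $n=\lfloor s^2/20000\rfloor$ and $g=\lfloor s/L\rfloor\ge1$. Enlarging $Z$ can only increase the information, so we reveal all but $2n$ coins of each node that is not poor. For such a node, $D_v=a_v+B+B'$, where $B$ and $B'$ are independent $\operatorname{Bin}(n,1/2)$ variables.

Let $\tilde B$ have the law of $B$ conditioned on $g$ dividing $a_v+B$, and put $\tilde D_v=a_v+\tilde B+B'$. We claim that, given $Z$, the laws of $D_v$ and $\tilde D_v$ are within total variation distance $N^{-3}$.

Match the coins of $B$ with those of $B'$. Given the sums of matched coins, $B$ is a constant plus a $\operatorname{Bin}(M,1/2)$ variable, where $M\sim\operatorname{Bin}(n,1/2)$ counts the sums equal to one. With $\omega=e^{2\pi i/g}$ and $0<k<g$, it follows that
$$\mathbb E\big|\mathbb E[\omega^{kB}\mid B+B']\big|\le\mathbb E|\cos(\pi k/g)|^M\le\Big(\frac{1+\cos(\pi/g)}2\Big)^n\le e^{-2n/g^2}.$$
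The variable $R=\sum_{k=0}^{g-1}\omega^{k(a_v+B)}$ equals $g$ on the conditioning event and zero elsewhere. Hence
$$\mathbb E\big|\mathbb E[R\mid B+B']-1\big|\le ge^{-2n/g^2}\le N^{-3}.$$
The density of $\tilde D_v$ relative to $D_v$ is proportional to $\mathbb E[R\mid B+B']$. This proves the claim.

Let $H^-$ and $H^+$ be the histograms of the poor nodes and of the other nodes. Let $\tilde H$ be the histogram of the $\tilde D_v$, drawn independently given $Z$. We can couple them so that $H^+=\tilde H$ except with probability $N^{-2}$. Fano's inequality then gives $\operatorname{Ent}(H^+\mid\tilde H)\le1$, and Lemma 1 gives $\operatorname{Ent}(H^-)\le CL(t+1)$. Therefore
$$I(Z;H_A)\le I(Z;\tilde H)+CL(t+1).$$

Define the *type* of a node that is not poor as $(s_v,a_v+\tilde B)$, and let $\tau$ be the multiset of types. The histogram $\tilde H$ is obtained from $\tau$ by adding independent binomials whose laws depend only on the scales. Thus $I(Z;\tilde H)\le\operatorname{Ent}(\tau)$.

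Except with probability $2N^{-3}$, the number $a_v+\tilde B=\tilde D_v-B'$ lies within $11sL$ of $\mu_v-n/2$. It is also a multiple of $g\ge s/(2L)$. This leaves $O(L^2)$ types per cell, and Lemma 1 gives $\operatorname{Ent}(\tau)\le CKL^3$. □

### 4.3. Decoupling the Degrees

Call $Q\subseteq V$ *cohesive* if $\sum_{x\in Q\setminus\{v\}}\nu_{vx}\ge\sigma_v^2/4$ for every $v\in Q$.

**Proposition 1.** *If $Q$ is cohesive and meets $K$ cells, then $\sum_{e\subseteq Q}I(X_e;H)\le CKL^4$.*

We begin with a reduction to fair coins. Split the pairs inside $Q$ into sets $S$ and $T$ so that every wide $v\in Q$ has variance at least $\sigma_v^2/16$ in each. A random split works by the Chernoff bound. By symmetry, it suffices to bound the sum over $S$.

Generate each $X_e$ with $e\in T$ in two steps. With probability $2\min\{p_e,1-p_e\}$, which lies in $[2\nu_e,4\nu_e]$, declare $e$ *open* and let $X_e$ be a fair coin. Otherwise give $X_e$ its more likely value. Let $F$ be the set of open pairs, and let $f_v$ be the number of them at $v$. Call $F$ *good* if
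$$s_v^2/64\le f_v\le8s_v^2\ \text{ for all wide }v\in Q,\qquad\Pr(D_v\notin J_v\mid F)\le N^{-5}\ \text{ for all }v.\tag{3}$$
For wide $v\in Q$ we have $s_v^2/32\le\mathbb Ef_v\le4s_v^2$. The Chernoff and Markov inequalities show that $F$ is good except with probability $N^{-4}$.

Let $O$ be the set of pairs not contained in $Q$, and put $Y=(X_S,X_O)$. The histogram $H$ is determined by $H_Q$ and $X_O$. By independence,
$$\sum_{e\in S}I(X_e;H)\le I(X_S;H)\le I(X_S;H_Q\mid X_O,F)\le I(Y;H_Q\mid F).\tag{4}$$
Sets $F$ that are not good contribute at most $N^{-3}\log4$ to the last term. For the rest of this subsection, **we fix a good $F$ and condition on it**. The remaining randomness consists of $Y$ and the independent fair coins on $F$.

We will reveal $H_Q$ in pieces. The following lemma finds a large piece whose degrees can vary independently while the histogram already revealed stays fixed.

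**Lemma 3.** *Let $U\subseteq Q$ be a nonempty set of wide nodes of a common scale $s$, meeting at most $K_s$ cells. Let $W\subseteq Q\setminus U$ consist of wide nodes of scale at most $s$. There is a set $A\subseteq U$ with $|A|\ge|U|/4$ and*
$$I(Y,H_W;H_A)\le C(K_sL^3+KL^2).$$

**Proof.** An open pair $ux$ with $u\in U$ and $x\in W$ is *private* if it is the only open pair joining $x$ to $U$. Its *level* is $D_x-X_{ux}$. Let $Z_0$ consist of $Y$ and the coins of all open pairs with no end in $U$. Then $Z_0$ determines every level.

Given $A\subseteq U$, a *switch* at $u\in A$ is one of the following:

1. an open pair $ux$ with $x\notin A\cup W$;
2. two open pairs $ux$ and $u'x$ with $x\in W$ and $u'\in U\setminus A$;
3. two private pairs $ux$ and $u'x'$ of the same level, with $u'\in U\setminus A$.

Suppose that we choose a family of switches with no pair in common, using only $Z_0$ and independent auxiliary randomness. Let $Z$ consist of $Z_0$, the family, all coins outside the family, and the sum of the two coins in each switch of kind 2 or 3. A switch is *live* if it is of kind 1 or its sum is one.

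Then $Z$ determines $Y$ and $H_W$. Indeed, a switch of kind 1 does not touch $W$, and the sum of a switch of kind 2 is its contribution to $D_x$. A live switch of kind 3 and level $\ell$ gives $\{D_x,D_{x'}\}=\{\ell,\ell+1\}$ in both of its states.

Given $Z$, the live switches are independent fair coins, and each affects exactly one node of $A$. Thus Lemma 2 applies. A node with at least $f_u/24$ switches has, with overwhelming probability, at least $f_u/96\ge10^{-4}s^2$ live ones. It therefore suffices to find $A$ and a family for which the expected number of $u\in A$ with fewer than $f_u/24$ switches is $O(KL)$.

Let $U'$ consist of the nodes of $U$ for which at most half of the open pairs are private, and let $U''=U\setminus U'$.

*Case 1: $|U'|\ge|U|/2$.* At each $x\in W$ with at least two open pairs to $U$, arrange these pairs in couples, discarding a uniformly random one if their number is odd. A pair is discarded with probability at most $1/3$, independently for different $x$. By the Chernoff bound, some outcome leaves every $u\in U'$ with at least $f_u/4$ open pairs that are neither private nor discarded. Fix this outcome.

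Form a loopless multigraph on $Q\setminus W$. It contains each open pair $ux$ with $u\in U$ and $x\notin W$, and one edge $uu'$ for each couple $\{ux,u'x\}$. In a maximum cut, at least half of the edges at every node cross the cut. Let $A$ be the larger of the two parts into which the cut divides $U'$. The crossing edges give every $u\in A$ at least $f_u/8$ switches, and these switches are all disjoint.

*Case 2: $|U''|>|U|/2$.* Sort the private pairs $ux$ with $u\in U''$ into *bins* $b=(\kappa,\ell)$, according to the cell $\kappa$ of $x$ and the level $\ell$. Let $n_{u,b}$ count the pairs at $u$ in bin $b$. Put $n_b=\sum_un_{u,b}$ and $M_b=\max_un_{u,b}$.

Given $Y$, the level of $ux$ is a constant plus a $\operatorname{Bin}(f_x-1,1/2)$ variable. By (3), it takes any one value with probability at most $C/s_\kappa$. Each coin affects at most two levels, so (2) yields
$$\mathbb Ee^{n_{u,b}/2}\le(1+C/s_\kappa)^{f_u/2}\le e^{Cs^2/s_\kappa}.$$
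Summing over $u$ and applying Jensen's inequality, we obtain
$$\mathbb EM_b\le2L+Cs^2/s_\kappa\le Cs^2/s_\kappa,$$
where the last step uses $L\le s$ and $s_\kappa\le s$.

Let $A$ be a uniformly random subset of $U''$, independent of everything else. A bin is *balanced* if at least a quarter of its pairs are at nodes of $U''\setminus A$. Given $Z_0$, the number of such pairs has mean $n_b/2$ and variance at most $n_bM_b/4$. By Chebyshev's inequality, a nonempty bin is unbalanced with probability at most $4M_b/n_b$. Hence
$$\mathbb E\big[n_b\mathbf 1\{b\text{ is unbalanced}\}\big]\le Cs^2/s_\kappa.$$

For each cell $\kappa$, only $O(s_\kappa L)$ levels lie within distance one of its windows. By (3), all other bins together contain at most $N^{-4}$ pairs in expectation. The expected number of pairs in unbalanced bins is therefore at most $CKLs^2$. Since $|A|\ge|U''|/2$ with probability at least $1/2$, we can fix such an $A$ while at most doubling this bound.

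In a balanced bin with $r$ pairs at $A$ and $r'$ other pairs, choose $\min\{r,r'\}$ of the former uniformly at random. Couple them with distinct pairs among the latter to form switches of kind 3. Each pair at $A$ is chosen with probability at least $1/3$.

Consequently, a node $u\in A$ with at least $f_u/4$ pairs in balanced bins receives at least $f_u/24$ switches with overwhelming probability. Every other node of $A$ has more than $f_u/4\ge s^2/256$ pairs in unbalanced bins. The expected number of such nodes is $O(KL)$, as required. □

**Proof of Proposition 1.** Start with $W=\emptyset$ and take the scales $s\ge L$ in increasing order. Let $K_s$ be the number of cells of scale $s$ that meet $Q$. Apply Lemma 3 to the set $U$ of nodes of $Q\setminus W$ of scale $s$, add $A$ to $W$, and repeat. Each scale is exhausted after $O(L)$ rounds. In each round, the chain rule gives
$$I(Y;H_{W\cup A})\le I(Y;H_W)+I(Y,H_W;H_A).$$
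There are $O(L)$ scales and $\sum_sK_s\le K$, so the increments sum to $O(KL^4)$.

The windows of the nodes of $Q$ that are not wide contain $O(KL^2)$ integers. By Lemma 1 and (3), the histogram of these nodes has entropy $O(KL^3)$. Thus $I(Y;H_Q)\le CKL^4$ for every good $F$, and (4) completes the proof. □

### 4.4. The Upper Bound

For $q\le p$, the binary relative entropy of $q$ with respect to $p$ is at least $(p-q)^2/(2p)$. Also, $\mathbb E(q_e-p_e)^+=\mathbb E(p_e-q_e)^+$. Replacing $X_e$ by $1-X_e$ when $p_e>1/2$, we obtain $\mathbb E(q_e-p_e)^+\le2\sqrt{\nu_eI(X_e;H)}$. For any set $P$ of pairs, the Cauchy–Schwarz inequality now gives
$$\sum_{e\in P}\mathbb E(q_e-p_e)^+\le2\Big(\sum_{e\in P}\nu_e\Big)^{1/2}\Big(\sum_{e\in P}I(X_e;H)\Big)^{1/2}.\tag{5}$$

**Proof of Theorem 1.** For $t=1,2,4,\dots$, let $R_t$ be the union of the cells of weight less than $t$. Their total weight is at most $\sqrt t\,\Phi$, and there are at most $\Phi/\sqrt t$ other cells.

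Remove $R_t$. Then repeatedly remove any node $v$ whose pairs to the remaining nodes have total variance less than $\sigma_v^2/4$. What remains is the largest cohesive subset $Q_t$ of $V\setminus R_t$. The sets $Q_t$ decrease with $t$ and are empty for $t>N^2$.

The total variance of the pairs between removed and remaining nodes starts at no more than $\sqrt t\,\Phi$. Each further removal of a node $v$ lowers it by at least $\sigma_v^2/2$. Hence
$$\sum_{e\not\subseteq Q_t}\nu_e\le\sum_{v\notin Q_t}\sigma_v^2\le3\sqrt t\,\Phi.$$

The pairs not contained in $Q_1$ therefore contribute at most $3\Phi$ to (1). By (5) and Proposition 1, the pairs contained in $Q_t$ but not in $Q_{2t}$ contribute at most
$$2\big(3\sqrt{2t}\,\Phi\big)^{1/2}\big(CL^4\Phi/\sqrt t\big)^{1/2}\le C\Phi L^2.$$
Summing over the $O(L)$ values of $t$ proves the theorem. □

### 4.5. The Two-Sided Estimate

**Proof of Theorem 2.** Since $p_e\le1/2$, we have $\mu_v/2\le\sigma_v^2\le\mu_v$. The nodes of band $j$ have scales of order $j+1$, and their means lie in an interval of length $2j+1$. Each band thus meets $O(1)$ cells. Hence $\Phi\le C\Psi$, and the upper bound follows from Theorem 1.

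For the lower bound, put $\xi_j=\sum_{v\in V_j}(D_v-\mu_v)$ and $\hat\xi_j=\mathbb E[\xi_j\mid H]$. Every pair has two ends, so (1) implies
$$\operatorname{Val}(p)\ge\frac14\sum_j\mathbb E|\hat\xi_j|.\tag{6}$$

Call $j$ *dominant* if $m_i\le2^{|i-j|}m_j$ for all $i$. Given $i$, an index $j$ that maximizes $2^{-|i-j|}m_j$ is dominant by the triangle inequality, and it satisfies $m_i\le2^{-|i-j|}m_j$. Summing a geometric series gives $\Psi\le6\sum_{j\text{ dominant}}\sqrt{m_j}$.

A dominant band is nonempty, so it has $m_j\ge1$ unless $j=0$. The band with the largest $m_j$ is dominant and has $m_j\ge1$, because $m\ge1$. It is therefore enough to prove $\mathbb E|\hat\xi_j|\ge c\sqrt{m_j}$ for each dominant $j$ with $m_j\ge1$.

Fix such a $j$. Define $\psi(0)=0$ and $\psi(k+1)-\psi(k)=\mathbf 1\{|\sqrt k-j|\le3\}$. Then $\zeta=\sum_v\psi(D_v)$ is a function of $H$. For $u\in e$, put
$$\pi_{u,e}=\Pr\big(|\sqrt{D_u-X_e}-j|\le3\big).$$

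A sum $B$ of independent indicators with mean $\lambda$ satisfies $\Pr(|\sqrt B-\sqrt\lambda|\ge y)\le2e^{-y^2}$. This follows from the Chernoff bound and the inequality $k\log(k/\lambda)-k+\lambda\ge(\sqrt k-\sqrt\lambda)^2$. For $u\in V_i$, the square root of the mean of $D_u-X_e$ is within one of $i$. Hence $\pi_{u,e}\ge1/2$ when $i=j$, and $\pi_{u,e}\le C4^{-|i-j|}$ for every $i$.

For $e=uv$ we have $\operatorname{Cov}(X_e,\zeta)=\nu_e(\pi_{u,e}+\pi_{v,e})$, and so
$$\operatorname{Cov}(\xi_j,\zeta)\ge\frac12\sum_{u\in V_j}\sigma_u^2\ge\frac{m_j}4.$$
The Efron–Stein inequality and dominance give
$$\operatorname{Var}\zeta\le2\sum_u\sum_{e\ni u}\nu_e\pi_{u,e}\le C\sum_i4^{-|i-j|}m_i\le Cm_j.$$
Since $\operatorname{Cov}(\hat\xi_j,\zeta)=\operatorname{Cov}(\xi_j,\zeta)$, the Cauchy–Schwarz inequality yields $\mathbb E\hat\xi_j^2\ge cm_j$.

Finally, $\xi_j$ is a sum of independent centered indicators with coefficients at most two. Thus $\mathbb E\hat\xi_j^4\le\mathbb E\xi_j^4\le12m_j^2+8m_j\le20m_j^2$. By Hölder's inequality,
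$$\mathbb E|\hat\xi_j|\ge\frac{(\mathbb E\hat\xi_j^2)^{3/2}}{(\mathbb E\hat\xi_j^4)^{1/2}}\ge c\sqrt{m_j}.$$
Together with (6), this proves the theorem. □

## 5. Analysis of Network Classes

### 5.1. Worst-Case Networks

Let $\Delta=\max\{1,\max_v\mu_v\}$.

**Theorem 3.** *For independent links with arbitrary probabilities,*
$$\operatorname{Val}(p)\le C\min\{m^{2/3},\,m^{1/2}\Delta^{1/4}\}\log^4N\le CN^{5/4}\log^4N.$$
*Conversely, the following models exist, with every $p_e\in\{0,1/2\}$.*

(a) *For all integers $M\ge d\ge1$, there is a model with $m\le M$, $\Delta\le d$, $N\le3M$, and $\operatorname{Val}(p)\ge c\min\{M^{2/3},M^{1/2}d^{1/4}\}$.*

(b) *For every $N\ge3$, there is a model on $N$ nodes with $\operatorname{Val}(p)\ge cN^{5/4}$.*

**Proof.** Since $\operatorname{Val}(p)\le m$, we may assume $m\ge1$. Let $\Phi_s$ be the contribution of scale $s$ to $\Phi$. Let $n_i$ count the nodes of that scale with $\lfloor\mu_v/s\rfloor=i$.

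If $s\ge2$, such a node has $\mu_v\ge\max\{is,s^2/4\}\ge(i+1)s/2$. Hence $\sum_i(i+1)n_i\le4m/s$ and $\sum_in_i\le8m/s^2$. Since $\Phi_s\le s\sum_{i<N}\sqrt{n_i}$, the Cauchy–Schwarz inequality and the bound $\sqrt{n_i}\le n_i$ give, respectively,
$$\Phi_s\le C\sqrt{msL},\qquad\Phi_s\le8m/s.$$
The first bound also holds for $s=1$, where the cell with $i=0$ has weight at most $2m$ and $\sum_iin_i\le2m$.

All scales are at most $2\sqrt\Delta$, so the first bound gives $\Phi\le C\sqrt{mL}\,\Delta^{1/4}$. Using it for $s\le m^{1/3}$, and the second bound for larger $s$, gives $\Phi\le Cm^{2/3}\sqrt L$. The upper bounds now follow from Theorem 1, with $m\le N^2$ and $\Delta\le N$.

For (a), put $k=\lfloor\min\{M^{1/3},d^{1/2}\}\rfloor$ and $n=\lfloor M/k^3\rfloor$. For each $j=1,\dots,k$, take $n$ disjoint stars with $2j^2$ leaves each, and give their edges probability $1/2$. The size constraints hold, and $m_j\ge nj^2$. Theorem 2 gives $\operatorname{Val}(p)\ge c\sqrt n\,k^2\ge c\sqrt{Mk}$.

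For (b), use the same stars with $n=k=\lfloor\sqrt{N/3}\rfloor$, but draw their leaves from a common pool of $2k^2$ nodes. This uses $3k^2\le N$ nodes, and the rest are left isolated. Theorem 2 gives $\operatorname{Val}(p)\ge ck^{5/2}$. □

### 5.2. Power Law Networks

Suppose that $p_e\le1/2$ and that the expected degrees follow a power law on $[1,u)$ with a fixed exponent $\alpha>1$. Precisely, let $\sqrt u\ge2$ be an integer, and assume that $|V_j|$ is within fixed constant factors of $Nj^{1-2\alpha}$ for $1\le j<\sqrt u$. Then $m_j$ has order $Nj^{3-2\alpha}$, and
$$\Psi\asymp\begin{cases}\sqrt N\,u^{(5-2\alpha)/4},&1<\alpha<5/2,\\ \sqrt N\log u,&\alpha=5/2,\\ \sqrt N,&\alpha>5/2,\end{cases}$$
with constants depending on $\alpha$ and on those factors. By Theorem 2, this is the value up to $O(\log^3N)$. When $\alpha>5/2$, it exceeds the standard deviation of the number of links by at most that factor.

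For $1<\alpha<2$ we have $m\asymp Nu^{2-\alpha}$, so $\Psi\asymp m^{1/2}u^{1/4}$. These networks attain the worst-case bound of Theorem 3 up to logarithmic factors. The average exponents reported by Lee et al. (2015), from 1.32 to 1.57, lie in this range.

### 5.3. The Joint Degree Distribution

The sublinear bounds are not a consequence of anonymity alone. The *joint degree distribution* is the multiset of unordered pairs $\{D_u,D_v\}$ over all links $uv$. It is the next statistic in the hierarchy of Mahadevan et al. (2006), and it also names no node. Define its value as in Problem 1.

**Proposition 2.** *There are models with independent links and arbitrarily large $m$ in which the joint degree distribution has value at least $cm$.*

**Proof.** Take $n=2^k$ core nodes $0,\dots,n-1$, and give each pair of them probability $1/2$. All other probabilities are zero or one. Add $k$ marker nodes, and join core node $v$ to marker $i$ when the $i$th binary digit of $v$ is one. Attach leaves so that core node $v$ has $k+2+4v$ certain links and marker $i$ has degree $6n+k+i$. Then $m=\Theta(n^2)$. The degree of a node shows whether it is a leaf, a core node, or a particular marker.

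The joint degree distribution determines how many nodes have each degree. If a core node has a unique degree, it also reveals the markers adjacent to that node, and hence the node's name. If both ends of a core pair have unique degrees, it reveals whether the pair is a link.

For distinct core nodes, $D_v-D_w$ has the law of $4(v-w)+\Xi$, where $\Xi$ is the difference of two independent $\operatorname{Bin}(n-2,1/2)$ variables. Since $\Xi$ is symmetric and unimodal, $\sum_{t\ne0}\Pr(\Xi=4t)\le1/4$. Each core node therefore has a unique degree with probability at least $3/4$, and each core pair is revealed with probability at least $1/2$. By the analogue of (1), the value is at least $\binom n2/8$. □

## 6. Conclusion and Discussion

For networks with independent links, we have found the worst-case value of the exact degree distribution up to logarithmic factors. When the link probabilities are at most $1/2$ and $m\ge1$, we have found the value of each individual model to the same accuracy. At that accuracy it depends only on the expected degrees.

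These results separate two possible benefits of a degree constraint. The constraint may correct poor scores, which is the regularization argument of Lee et al. (2015), and our theorems place no limit on that benefit. It may also convey information about the particular network that will occur, and this benefit is bounded by Theorem 3. If an exact histogram beats the histogram of another period by more than that bound in expectation, with scores independent of both periods, then the periods cannot be independent samples from one model with independent links. Drift over time and dependence among links are then the natural explanations.

The results are asymptotic, and the constants are too large to give numerical guarantees for networks with a few hundred links. We do not know whether the logarithmic factors can be removed. Extending the bounds to weakly dependent links is another open direction.
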